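\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\rd}{\mathrm{d}}
\newcommand{\LS}{\mathrm{LS}}
\newcommand{\pa}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{Minimaxity of random-design ridge regression\\ under the half-Cauchy prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maruyama and Matsuda (2024) proved that the half-Cauchy prior yields a minimax Bayes estimator of a $p$-variate normal mean for $p\geq7$. In linear regression the same prior yields Bayesian ridge regression, which is not minimax for an ill-conditioned fixed design. We show that minimaxity returns when the design is random and isotropic. For an $n\times p$ standard Gaussian design and known error variance, the Bayes estimator is admissible, minimax and strictly better than least squares at every coefficient vector, for all but finitely many pairs $(n,p)$ with $p\geq6$ and $n\geq p+2$. With unknown variance, the same holds for $p\geq6$ and $n\geq p+C\log p$, where $C$ is an absolute constant. With known variance, it also holds for large designs whose entries are i.i.d., standardized and sub-Gaussian with a bounded density, provided that $p/n$ stays away from $0$ and $1$.
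\end{abstract}

\section{Introduction}\label{sec:intro}
Consider the hierarchical regression model
\begin{equation}\label{model}
y\mid X,\beta\sim\mathcal N_n(X\beta,\sigma^2I_n),\qquad
\beta\mid\lambda\sim\mathcal N_p(0,\sigma^2\lambda^2I_p),\qquad
\pi(\lambda)\propto\frac{1}{1+\lambda^2}\quad(\lambda>0).
\end{equation}
The $n\times p$ matrix $X$ is observed and random, and its law is free of the parameters. The scale $\sigma$ is either known, or unknown with the prior $\rd\sigma/\sigma$. An estimator $\tilde\beta$ has risk
\[
R(\tilde\beta)=E\|\tilde\beta-\beta\|^2/\sigma^2,
\]
where $(\beta,\sigma)$ is fixed and the expectation is over both $X$ and $y$. If the rows of $X$ are centered with identity covariance, this is the scaled excess error in predicting a new response. The Bayes estimator (generalized Bayes if $\sigma$ is unknown) is a mixture of the ridge estimators of \cite{HK70},
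\begin{equation}\label{bayes}
\hat\beta=\frac{E[\sigma^{-2}(X^\top X+\lambda^{-2}I_p)^{-1}\mid X,y]}{E[\sigma^{-2}\mid X,y]}\,X^\top y .
\end{equation}
The least squares estimator $\hat\beta_\LS$ has constant risk $E\tr(X^\top X)^{-1}$ and is minimax \citep[Theorem 1]{Mou22}. Hence $\hat\beta$ is minimax exactly when it is nowhere worse than $\hat\beta_\LS$.

\cite{PS12} recommended the half-Cauchy prior in \eqref{model} as a default, largely because of its frequentist risk. \cite{MM24} proved that $\hat\beta$ is minimax when $X^\top X=I_p$, $\sigma$ is known and $p\geq7$. We ask whether this justification survives in regression. Conditionally on the design it does not, even with thirty observations per coefficient.

\begin{proposition}\label{prop:cond}
Let $\sigma$ be known and $p\geq3$, and let $d_1\geq\dots\geq d_p>0$ be the eigenvalues of $X^\top X$. If $2\sum_i(d_p/d_i)^2<p+5$, then $\hat\beta$ is not minimax conditionally on $X$. If $X$ has independent $\mathcal N(0,1)$ entries, $n\to\infty$ and $p/n\to\gamma\in[1/30,1)$, this inequality holds with probability tending to one.
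\end{proposition}

Our main result is that the unconditional answer is the opposite one.

\begin{theorem}\label{thm:main}
Let $X$ have independent $\mathcal N(0,1)$ entries. The estimator $\hat\beta$ is admissible and minimax, and $R(\hat\beta)<R(\hat\beta_\LS)$ at every parameter value, in each of the following cases.
\begin{enumerate}
\item $\sigma$ is known, $p\geq6$, $n\geq p+2$, and $(n,p)$ lies outside a certain finite set.
\item $\sigma$ is unknown, $p\geq6$ and $n\geq p+C\log p$, where $C$ is an absolute constant.
\end{enumerate}
For $p=3,4$ and all large $n$, $\hat\beta$ is not minimax, whether or not $\sigma$ is known.
\end{theorem}

The minimax risk is finite only for $n\geq p+2$, so for large $p$ Part 1 covers every sample size of interest. In high dimension $\hat\beta$ also obtains nearly all of the saving that ridge regression can offer. Let
\begin{equation}\label{W}
s=\frac{\|\beta\|^2}{p\sigma^2},\qquad
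W=\sum_{i=1}^p\frac{1}{d_i(1+sd_i)},\qquad
N=\begin{cases}p&\sigma\text{ known},\\ \min(p,\,n-p-2)&\sigma\text{ unknown}.\end{cases}
\end{equation}
For the Gaussian design, the best nonrandom choice of $\lambda^2$ is the oracle value $s$, and it saves exactly $E[W]$ over least squares \citep[Proposition 1]{Dic16}.

\begin{theorem}\label{thm:saving}
There is an absolute constant $C$ with the following property. If $X$ has independent $\mathcal N(0,1)$ entries, $p\geq3$, $n\geq p+2$ and $N\geq C\log p$, then at every parameter value
\[
R(\hat\beta_\LS)-R(\hat\beta)\geq\Bigl\{1-C\Bigl(\frac{\log p}{N}\Bigr)^{1/3}\Bigr\}E[W].
\]
\end{theorem}

Rotational invariance of the design is not essential.

\begin{theorem}\label{thm:iid}
Let $\sigma$ be known. Let the entries of $X$ be i.i.d.\ from a fixed sub-Gaussian law with mean $0$, variance $1$ and a bounded density. For each $\epsilon\in(0,1/2)$ there is $n_0$ such that, if $n\geq n_0$ and $\epsilon\leq p/n\leq1-\epsilon$, then $\hat\beta$ is admissible and minimax, and
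\[
R(\hat\beta_\LS)-R(\hat\beta)\geq(1-\epsilon)E[W]\quad\text{for every }\beta .
\]
\end{theorem}

We have not computed the constants or identified the exceptional set in Theorem \ref{thm:main}, which may be empty. The case $p=5$ is left open.

For a fixed design, minimax ridge-type estimators were given by \cite{Str78}, \cite{Cas80} and \cite{MS05}. Their shrinkage is tailored to $X^\top X$, and Proposition \ref{prop:cond} is an instance of the conflict between minimaxity and conditioning discussed by \cite{Cas80}. For a random design, the inadmissibility of least squares goes back to \cite{Ste60} and \cite{Bar73}. A prior that depends on $X$ is not a prior in that problem, and conditional admissibility does not imply admissibility \citep{Bro90}. We know of no earlier estimator proved to be both admissible and minimax in the setting of Theorem \ref{thm:main}.

The closest work is \cite{Dic16}, who showed for the Gaussian design that a plug-in ridge estimator attains the oracle risk asymptotically, mainly when $p$ is proportional to $n$. That estimator is not a Bayes rule. We follow his reduction of the risk to an average over a sphere. The ensemble minimaxity of \cite{BNX11} and \cite{MBG22} is also related. It concerns the risk averaged over a normal distribution of $\beta$, while the three theorems above hold at each $\beta$. Measuring a saving against that of an oracle is an idea of \cite{EM73}.

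Section \ref{sec:sure} derives an unbiased estimate of the saving. Section \ref{sec:general} bounds its spherical average for an arbitrary design, with no restriction on the condition number. Sections \ref{sec:gauss} and \ref{sec:iid} treat Gaussian and i.i.d.\ designs. The Appendix contains the longer proofs of lemmas and the proof of Proposition \ref{prop:cond}. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line, and $\|\cdot\|_r$ is the $L^r$ norm of a random variable.

\section{The Bayes estimator and an unbiased estimate of its saving}\label{sec:sure}
By scale equivariance we take the true $\sigma$ to be $1$. We assume $p\geq3$, and $n\geq p+4$ when $\sigma$ is unknown. Fix $X$ of rank $p$, and let $\theta$ be the coordinates of $\beta$ in an orthonormal eigenbasis of $X^\top X$. An orthogonal transformation of $y$ gives independent variables
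\[
z_i\sim\mathcal N(\sqrt{d_i}\,\theta_i,1)\quad(i\leq p),\qquad z_i\sim\mathcal N(0,1)\quad(p<i\leq n).
\]
Put $d_i=0$ for $i>p$. The parameter $g=\lambda^2$ has prior density proportional to
\[
\pi(g)=g^{-1/2}(1+g)^{-1}.
\]
Let $\kappa_i(g)=1/(1+gd_i)$ and $Q(g)=\sum_{i=1}^n\kappa_i(g)z_i^2$, and define
\begin{equation}\label{L}
\begin{aligned}
L(g)&=e^{-Q(g)/2}\textstyle\prod_i\kappa_i(g)^{1/2},&\eta(g)&=1&&(\sigma\text{ known}),\\
L(g)&=Q(g)^{-(n+2)/2}\textstyle\prod_i\kappa_i(g)^{1/2},\quad&\eta(g)&=(n+2)/Q(g)\quad&&(\sigma\text{ unknown}).
\end{aligned}
\end{equation}
We call the probability density proportional to $L(g)\pi(g)$ the posterior, and write $\pa{\cdot}$ and $\Cov$ for its mean and covariance. For unknown $\sigma$ it includes the weight $\sigma^{-2}$ in \eqref{bayes}. In both cases $\hat\beta$ has coordinates $(1-\pa{\kappa_i})z_i/\sqrt{d_i}$. In particular $\|\hat\beta\|\leq\|\hat\beta_\LS\|$.

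Since $\partial\log L/\partial z_i=-\eta\kappa_iz_i$, we have $\partial\pa{\kappa_i}/\partial z_i=-z_i\Cov(\kappa_i,\eta\kappa_i)$. By the identity of \cite{Ste81}, the conditional saving
\[
\Delta(X,\beta)=\tr(X^\top X)^{-1}-E\bigl[\|\hat\beta-\beta\|^2\mid X\bigr]
\]
equals $E[\hat\Delta\mid X]$, where
\begin{equation}\label{sure}
\hat\Delta=\sum_{i=1}^p\frac1{d_i}\bigl\{2\pa{\kappa_i}-z_i^2\pa{\kappa_i}^2-2z_i^2\Cov(\kappa_i,\eta\kappa_i)\bigr\}.
\end{equation}

We normalize \eqref{sure} at the oracle value $s$. Let
\[
w(d)=\frac1{d(1+sd)},\qquad w_i=w(d_i),\qquad\rho_i=\frac{\kappa_i(g)}{\kappa_i(s)},\qquad\xi_i=\kappa_i(s)z_i^2 .
\]
Then $W=\sum_{i\leq p}w_i$ and
\begin{equation}\label{A}
\hat\Delta=\sum_{i=1}^pw_iA_i,\qquad A_i=2\pa{\rho_i}-\xi_i\pa{\rho_i}^2-2\xi_i\Cov(\rho_i,\eta\rho_i).
\end{equation}
The distance between two scales $t$ and $g$, as seen by coordinate $i$, is
\[
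u_i(t,g)=\Bigl|\log\frac{1+gd_i}{1+td_i}\Bigr|,\qquad U_i=u_i(s,g)=|\log\rho_i| .
\]
Note that $w_i$ is nondecreasing in $i$ and $u_i$ is nonincreasing in $i$. Thus the coordinates that carry the largest savings are the least sensitive to an error in $g$.

\begin{lemma}\label{lem:A}
Fix $k\leq p$. Put $H=1$ if $\sigma$ is known, and $H=(n+2)/\sum_{i=k}^n\xi_i$ otherwise. Then
\begin{align}
A_i&\geq2-\xi_i-(2+2\xi_i+4H\xi_i)\pa{U_ke^{3U_k}}&&(k\leq i\leq p),\label{A1}\\
w_iA_i&\geq-w_k\,\xi_i(1+2H)\pa{e^{3U_k}}&&(i<k).\label{A2}
\end{align}
\end{lemma}
\begin{proof}
Write $U=U_k$. For $i\geq k$ we have $e^{-U}\leq\rho_i\leq e^U$. Since $Q=\sum_i\rho_i\xi_i$, this gives $\eta\leq He^U$. For these $i$ we also have $\pa{\rho_i}\geq1-\pa U$, $\pa{\rho_i}^2\leq1+2\pa{Ue^{2U}}$ and
\[
\Cov(\rho_i-1,\eta\rho_i)\leq H\pa{Ue^{3U}}+H\pa{Ue^U}\pa{e^{2U}}\leq2H\pa{Ue^{3U}}.
\]
The last step holds because increasing functions of $U$ are positively correlated. This proves \eqref{A1}.

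For every $i$ we have $A_i\geq-\xi_i\pa{\rho_i^2(1+2\eta)}$. The quantity $w_i\rho_i^2=\kappa_i(g)^2(s+1/d_i)$ is nondecreasing in $i$, so for $i<k$ it is at most $w_ke^{2U}$. This proves \eqref{A2}.
\end{proof}

\begin{lemma}\label{lem:adm}
If $\sigma$ is known and $E\tr(X^\top X)^{-1}<\infty$, then $\hat\beta$ is admissible. If $\sigma$ is unknown, $X$ has independent $\mathcal N(0,1)$ entries and $n\geq p+4$, then $\hat\beta$ is admissible.
\end{lemma}
Appendix \ref{app:adm} proves Lemma \ref{lem:adm}.

\section{The saving under general designs}\label{sec:general}
Let $\bar\Delta(X,s)$ be the average of $\Delta(X,\beta)$ over the sphere $\|\beta\|^2=ps$, and let $d_*=d_{\lfloor p/2\rfloor}$.

\begin{theorem}\label{thm:general}
There is an absolute constant $C$ such that, if $N\geq C\log p$, then for every $X$ of rank $p$ and every $s\geq0$,
\[
\bar\Delta(X,s)\geq\Bigl\{1-C\Bigl(\frac{\log p}{N}\Bigr)^{1/3}-Cp\,d_*^{-1/2}\,1(d_*<1)\Bigr\}W .
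\]
\end{theorem}
\begin{proof}
Draw $\theta$ uniformly from the sphere, then $z$ given $\theta$, and then $g$ from the posterior. Let $k=\lceil N^{2/3}(\log p)^{1/3}\rceil$. If $N/\log p$ is large enough, then $k\leq N/2$ and $k/\log p$ exceeds any prescribed constant.

Put $t=s+(s+1/d_k)/p$, so that $u_k(s,t)\leq1/p$ and $t\geq1/(pd_k)$. By Lemma \ref{lem:sphere} below, Lemma \ref{lem:post} applies to $[t,\infty)$ and, if $s>0$, to $(0,s]$. The variable $U_k$ is at most the larger of the corresponding variables $V$. Hence
\begin{equation}\label{eps}
\varepsilon:=\|U_ke^{3U_k}\|_2\leq C(\log p/k)^{1/2}+Cp\,d_*^{-1/2}1(d_*<1).
\end{equation}
Also $\|e^{3U_k}\|_2\leq1+3\varepsilon$.

Since $E\theta_i^2=s$ and $E\theta_i^8\leq105s^4$, we have $E\xi_i=1$ and $\|\xi_i\|_4\leq C$. Let $T=\sum_{i=k}^n\xi_i$. By Part 1 of Lemma \ref{lem:sphere}, $Ee^{-xT}\leq(1+2x)^{-(n-k+1)/2}$ for $x>0$. The formula $T^{-4}=\frac16\int_0^\infty x^3e^{-xT}\rd x$ and the bound $n-k+1\geq n/2$ then give $\|H\|_4\leq C$.

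Taking expectations in Lemma \ref{lem:A} and using H\"older's inequality, we obtain
\[
\bar\Delta(X,s)\geq(1-C\varepsilon)\sum_{i=k}^pw_i-C(1+\varepsilon)kw_k .
\]
Since $w_i$ is nondecreasing and $k\leq p/2$, we have $\sum_{i<k}w_i\leq kw_k\leq(2k/p)W$. Therefore
\[
\bar\Delta(X,s)\geq(1-C\varepsilon-Ck/p)W .
\]
Both $(\log p/k)^{1/2}$ and $k/p$ are at most $2(\log p/N)^{1/3}$, and the theorem follows from \eqref{eps}.
\end{proof}

It remains to state the two lemmas. For $t>0$, let
\[
D_t(g)=\sum_{i=1}^N\log\cosh\{u_i(t,g)/4\},
\]
and let $J$ be either $(0,t]$ or $[t,\infty)$. Consider the following condition on the law of $z$:
\begin{equation}\label{cond}
P\{L(g)/L(t)>e^{-x}\}\leq2e^{x/2-D_t(g)}\quad\text{for all }g\in J\text{ and }x\in\mathbb R .
\end{equation}

\begin{lemma}\label{lem:post}
Assume \eqref{cond} and $C\log p\leq k\leq N$. If $J=[t,\infty)$, assume also $t\geq1/(pd_k)$. Draw $g$ from the posterior given $z$, and put $V=1/p+u_k(t,g)1(g\in J)$. Then
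\[
\|Ve^{3V}\|_2\leq C(\log p/k)^{1/2}+Cp\,d_k^{-1/2}1(d_k<1).
\]
\end{lemma}

\begin{lemma}\label{lem:sphere}
Let $\theta$ be uniform on the sphere $\|\theta\|^2=ps$.
\begin{enumerate}
\item For any real $b_1,\dots,b_n$, the expectation $E\exp(-\sum_ib_iz_i^2)$ is at most its value under $\theta\sim\mathcal N_p(0,sI_p)$.
\item Condition \eqref{cond} holds for $J=(0,t]$ if $t=s$, and for $J=[t,\infty)$ if $t\geq s$.
\end{enumerate}
\end{lemma}
These lemmas are proved in Appendices \ref{app:post} and \ref{app:sphere}.

\section{Minimaxity under the Gaussian design (Proof of Theorems \ref{thm:main} and \ref{thm:saving})}\label{sec:gauss}
Admissibility is given by Lemma \ref{lem:adm}, so we study $R(\hat\beta_\LS)-R(\hat\beta)=E\Delta(X,\beta)$.

\medskip\noindent
[\textbf{Case} $N\geq C\log p$] For every orthogonal $O$, the matrix $XO$ has the law of $X$, and $\Delta(XO,\beta)=\Delta(X,O\beta)$. Hence $E\Delta(X,\beta)=E\bar\Delta(X,s)$. Since $n\geq p\geq N$, Theorem \ref{thm:saving} follows from Theorem \ref{thm:general} once we show
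\begin{equation}\label{bad}
E\bigl[Wd_*^{-1/2}1(d_*<1)\bigr]\leq Cp^4e^{-cn}E[W].
\end{equation}
Some care is needed, because $W$ may have infinite variance when $n-p$ is small.

Let $\chi_j$ be the squared distance from the $j$th column of $X$ to the span of the others. It is a $\chi^2_{n-p+1}$ variable independent of the other columns, and $1/\chi_j$ is the $j$th diagonal entry of $(X^\top X)^{-1}$. Thus $\min_j\chi_j/p\leq d_p\leq\min_j\chi_j$, which gives
\[
W\leq p\,w(d_p)\leq p^3\sum_jw(\chi_j),\qquad Ew(\chi_j)\leq E[W].
\]
Let $\mu_j$ be the smallest eigenvalue of the Gram matrix of the first $l=\lfloor p/2\rfloor$ columns other than the $j$th. It is independent of $\chi_j$, and $\mu_j\leq d_*$ by interlacing. So the left side of \eqref{bad} is at most
\[
p^4E[W]\,E\bigl[\mu_1^{-1/2}1(\mu_1<1)\bigr]\leq p^4E[W]\bigl\{E[\mu_1^{-1}]\,P(\mu_1<1)\bigr\}^{1/2}.
\]
Here $E[\mu_1^{-1}]\leq l/(n-l-1)\leq1$. Also $P(\sqrt{\mu_1}\leq\sqrt n-\sqrt l-x)\leq e^{-x^2/2}$ for $x>0$ \citep[Theorem II.13]{DS01}, and $l\leq n/2$. This proves \eqref{bad} and Theorem \ref{thm:saving}.

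It follows that there is $p_0$ such that the saving is strictly positive at every $\beta$ for $p\geq p_0$. This holds for all $n\geq p+2$ if $\sigma$ is known, and for all $n\geq p+C\log p$ if $\sigma$ is unknown.

\medskip\noindent
[\textbf{Case} $6\leq p<p_0$] It suffices to show, for each such $p$, that the saving is positive at every $\beta$ once $n$ is large. Indeed, only finitely many pairs then remain, and in Part 2 they are removed by enlarging $C$.

Suppose instead that $E\Delta(X,\beta_n)\leq0$ along a sequence $n\to\infty$, and put $r=\|\beta_n\|$. After passing to a subsequence, one of the following holds:
\begin{itemize}
\item[(a)] $\sqrt n\beta_n$ converges;
\item[(b)] $nr^2\to\infty$, and $r^2/(1+r^2)$ converges to some $\alpha\in[0,1]$.
\end{itemize}
Part 1 of Lemma \ref{lem:limit} below excludes (a). By Part 2, (b) is excluded if
\begin{equation}\label{Phi}
\Phi(\alpha)=2pE\omega-(E\omega)^2-2\Var\omega
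\end{equation}
is positive, where $\omega>0$ has density proportional to $\omega^{(p-1)/2}e^{-\omega/2}/\{\alpha+(1-\alpha)\omega\}$.

The function $j(\omega)=\alpha/\{\alpha+(1-\alpha)\omega\}$ is nonincreasing with values in $[0,1]$. Put $a=E\omega$. Integration by parts gives
\[
a=p-1+2Ej(\omega)\leq p+1,\qquad E\omega^2=E[\omega\{p+1+2j(\omega)\}]\leq a(a+2).
\]
Hence $\Phi(\alpha)\geq a(2p-4-a)\geq a(p-5)>0$, as required.

\medskip\noindent
[\textbf{Case} $p=3,4$] For $\alpha=1$ we have $\omega\sim\chi^2_{p+1}$, so $\Phi(1)=(p+1)(p-5)<0$. By Part 2 of Lemma \ref{lem:limit}, the saving at $\|\beta\|=n$ is negative for all large $n$. Theorem \ref{thm:main} is proved. \qed

\medskip
The limits used in the last two cases are established in Appendix \ref{app:limit}.

\begin{lemma}\label{lem:limit}
Fix $p\geq3$ and let $n\to\infty$, with the Gaussian design and with $\sigma$ known or unknown.
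\begin{enumerate}
\item If $p\geq6$ and $\sqrt n\beta_n$ converges, then $nE\Delta(X,\beta_n)$ has a strictly positive limit.
\item If $r=\|\beta_n\|$ satisfies $nr^2\to\infty$ and $r^2/(1+r^2)\to\alpha$, then $n^2r^2E\Delta(X,\beta_n)\to\Phi(\alpha)$.
\end{enumerate}
\end{lemma}

\section{Minimaxity under i.i.d.\ designs (Proof of Theorem \ref{thm:iid})}\label{sec:iid}
[\textbf{A bound for fixed $X$ and $\beta$}] Let
\[
B=\frac{d_1}{d_p},\qquad
\delta=\max_{j\leq p}\Bigl|\sum_{i\leq j}\frac{\theta_i^2}{\|\theta\|^2}-\frac jp\Bigr|\leq1,\qquad
M=1+\delta B^2,
\]
with $\delta=0$ if $\beta=0$. Let $c_1,\dots,c_p$ be a monotone nonnegative sequence with $\max c_i\leq B^2\min c_i$. Summation by parts gives $|\sum c_i\theta_i^2-s\sum c_i|\leq ps\delta B^2\min c_i$. Both $\sum c_i\theta_i^2$ and $s\sum c_i$ are at least $ps\min c_i$, and so
\begin{equation}\label{sandwich}
\frac sM\sum_ic_i\leq\sum_ic_i\theta_i^2\leq Ms\sum_ic_i .
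\end{equation}

We claim that \eqref{cond} holds at this fixed $\theta$, for $J=(0,t]$ with $t=s/M$ and for $J=[t,\infty)$ with $t\geq Ms$. A Gaussian integral shows that, up to a factor free of $\theta$, $E[\{L(g)/L(t)\}^{1/2}\mid\theta]$ equals
\[
\exp\Bigl\{(g-t)\sum_ic_i\theta_i^2\Bigr\},\qquad c_i=\frac1{4d_i^{-2}+(6t+2g)d_i^{-1}+4gt}.
\]
These $c_i$ satisfy the assumptions of \eqref{sandwich}, so in both cases the exponent is at most $(g-t)t\sum c_i$. By Jensen's inequality, the expectation is then at most its average over $\theta\sim\mathcal N_p(0,tI_p)$. That average is $\prod_i\cosh\{u_i(t,g)/2\}^{-1/2}\leq e^{-D_t(g)}$; see \eqref{hell}. Markov's inequality proves the claim.

Apply Lemma \ref{lem:post} with $k=p$, at $t=Ms+(Ms+1/d_p)/p$ and, if $s>0$, at $t=s/M$. We obtain $U_p\leq\log M+V$, where
\[
\|Ve^{3V}\|_2\leq C\zeta,\qquad\zeta=(\log p/p)^{1/2}+p\,d_p^{-1/2}1(d_p<1).
\]
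Since $U_1\leq BU_p$ and $e^{U_1}\leq Be^{U_p}$,
\[
\|U_1e^{3U_1}\|_2\leq CB^4M^3\{(1+\zeta)\log M+\zeta\}.
\]
Next, \eqref{sandwich} with $c_i=\kappa_i(s)^2$ gives
\[
\sum_iw_iE\xi_i=\sum_i\kappa_i(s)^2(d_i^{-1}+\theta_i^2)\leq MW,
\]
and $\|\xi_i\|_2\leq\sqrt3\,E\xi_i$. Thus \eqref{A1} with $k=1$ yields
\begin{equation}\label{fixed}
\Delta(X,\beta)\geq\bigl[2-M-CB^4M^4\{(1+\zeta)\log M+\zeta\}\bigr]W .
\end{equation}

\medskip\noindent
[\textbf{Averaging over $X$}] Constants may now depend on $\epsilon$ and on the law of the entries. We use three facts about random matrices.
\begin{enumerate}
\item The event $\mathcal G=\{cn\leq d_p\leq d_1\leq Cn\}$ has probability at least $1-Ce^{-cn}$ \citep{RV09}.
\item Let a random vector have independent coordinates with densities bounded by $K_0$. Its orthogonal projection on any $m$-dimensional subspace has density bounded by $(CK_0)^m$ \citep[Theorem 1.1]{RV15}.
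\item Let $p/n\to\gamma\in(0,1)$. For any deterministic sequence of nonzero vectors $\beta$, the distribution with mass $\theta_i^2/\|\theta\|^2$ at $d_i/n$ converges to the Marchenko--Pastur law \citep[Theorem 1]{BMP07}. So does the distribution with mass $1/p$ at $d_i/n$.
\end{enumerate}

Each $\chi_j$ of Section \ref{sec:gauss} is the squared norm of a projection of the $j$th column, whose rank $n-p+1$ tends to infinity. Applying Fact 2 on a subspace of large fixed dimension shows that $1/d_p\leq\sum_j1/\chi_j$ has moments of each fixed order bounded by a power of $n$, for large $n$. The same is true of $d_1\leq\tr X^\top X$. In particular Lemma \ref{lem:adm} applies.

The $d_i$ are almost surely distinct, so $\delta$ is the Kolmogorov distance between the two distributions in Fact 3. Their common limit has no atoms. Passing to subsequences along which $p/n$ converges, we see that $E\delta\to0$ uniformly in $\beta$ and in $p/n\in[\epsilon,1-\epsilon]$.

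On $\mathcal G$, for large $n$, we have $d_p\geq1$, $B\leq C$ and $cp\,w(n)\leq W\leq Cp\,w(n)$. There \eqref{fixed} gives
\[
W-\Delta(X,\beta)\leq C\{\delta+(\log p/p)^{1/2}\}\,p\,w(n).
\]
Off $\mathcal G$, use $M\leq2B^2$ and $W\leq p\,w(n)(1+n/d_p)^2$. By \eqref{fixed}, the ratio $\{W-\Delta(X,\beta)\}/\{p\,w(n)\}$ is bounded by a fixed polynomial in $n$, $d_1$ and $1/d_p$. By Fact 1 and the Cauchy--Schwarz inequality, the integral of this polynomial over the complement of $\mathcal G$ tends to zero. Since $E[W]\geq cp\,w(n)$, we conclude that $E\Delta(X,\beta)\geq\{1-o(1)\}E[W]$ uniformly in $\beta$. \qed

\appendix
\section{Proof of Lemma \ref{lem:adm}}\label{app:adm}
For known $\sigma$ the prior is proper, and the Bayes risk is at most $E\tr(X^\top X)^{-1}<\infty$. The Bayes estimator is unique up to null sets, and hence admissible.

For unknown $\sigma$ we use the method of \cite{Bly51}, in the form developed for a one-dimensional group by \cite{Ste59} and \cite{BF74}. Let $\Pi$ be the proper prior of $\beta/\sigma$, and put
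\[
\hat\sigma^2=\frac{\|y-X\hat\beta_\LS\|^2}{n+2},\qquad Z=(X,y/\hat\sigma),\qquad A=\frac{\beta-\hat\beta_\LS}{\hat\sigma},\qquad T=\log\frac\sigma{\hat\sigma}.
\]
Under $\beta/\sigma\sim\Pi$, the law of $(Z,A,T)$ is free of $\sigma$. Let $\nu$ be the finite measure obtained by weighting this law by $e^{-2T}$. We write $\nu[\cdot]$ for integrals and $\nu[\cdot\mid Z]$ for conditional means. Then $\nu[T^4]<\infty$, and at $\sigma=1$,
\[
\nu[\|A\|^4]=E[\hat\sigma^{-2}]\,E\|\hat\beta_\LS-\beta\|^4<\infty,
\]
because $n\geq p+4$.

Any estimator can be written as $\hat\beta_\LS+\hat\sigma f(Z,\log\hat\sigma)$. Its risk integrated against $\Pi\times h(\log\sigma)^2\rd\sigma/\sigma$ is
\[
\int_{\mathbb R}\nu\bigl[\|f(Z,x)-A\|^2h_x^2\bigr]\rd x,\qquad h_x=h(x+T).
\]
The pointwise minimizer is $\nu[Ah_x^2\mid Z]/\nu[h_x^2\mid Z]$. For $h\equiv1$ this is $f_0=\nu[A\mid Z]$, which therefore corresponds to $\hat\beta$.

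Take $h(x)=e^{-|x|/j}$, so that $\int(h')^2=1/j$, and put $\bar h_x=\nu[h_x\mid Z]$. We have
\[
\nu[(A-f_0)h_x^2\mid Z]=\nu[(A-f_0)(h_x-\bar h_x)(h_x+\bar h_x)\mid Z],\qquad
\nu[(h_x+\bar h_x)^2\mid Z]\leq4\nu[h_x^2\mid Z].
\]
By the Cauchy--Schwarz inequality, the integrated risk of $\hat\beta$ exceeds the minimum by at most
\[
4\int\nu\bigl[\|A-f_0\|^2(h_x-\bar h_x)^2\bigr]\rd x\leq\frac4j\,\nu\bigl[\|A-f_0\|^2(T-T')^2\bigr].
\]
Here $T'$ is a conditionally independent copy of $T$ given $Z$. The right side is finite and tends to zero as $j\to\infty$.

Suppose that some estimator dominates $\hat\beta$. The sampling distributions are mutually absolutely continuous and the loss is strictly convex, so its average with $\hat\beta$ has strictly smaller risk everywhere. The integrated improvement is positive for $j=1$ and nondecreasing in $j$, a contradiction. \qed

\section{Proof of Lemma \ref{lem:post}}\label{app:post}
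Write $u_i=u_i(t,g)$, $D=D_t$ and $K=\max(1,1/d_k)$. Since $Q$ is nonincreasing, \eqref{L} shows that
\begin{equation}\label{mono}
(1+gd_1)^{p/2}L(g)\ \text{ is nondecreasing in }g .
\end{equation}

\noindent
[The likelihood] Let $\Gamma=\sup_{g\in J}[\log\{L(g)/L(t)\}+D(g)]$. Divide $J$ into the intervals $\{j/p\leq u_1\leq(j+1)/p\}$, $j=0,1,\dots$, and let $g_j$ be the right endpoint of the $j$th one. On this interval $L(g)\leq e^{1/2}L(g_j)$ by \eqref{mono}. Each $u_i$ varies there by at most $1/p$, so $|D(g)-D(g_j)|\leq1/4$. Also $D(g_j)\geq\log\cosh\{j/(4p)\}$. By \eqref{cond} and the union bound,
\begin{equation}\label{Gamma}
P(\Gamma>x)\leq2e^{(1-x)/2}\sum_je^{-D(g_j)/2}\leq Cpe^{-x/2}.
\end{equation}

\noindent
[The prior] On $[t,t+t/p]$ we have $\pi(g)\geq\pi(t)/3$, and $L(g)\geq e^{-1/2}L(t)$ by \eqref{mono}. Hence the posterior density on $J$ is at most
\[
Cp\,e^{\Gamma-D(g)}\frac{\pi(g)}{t\pi(t)} .
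\]
If $J=[t,\infty)$, then $\pi(g)\leq\pi(t)$ on $J$ and
\[
\int_Je^{-2u_k}\frac{\pi(g)}{t\pi(t)}\rd g\leq\frac{t+1/d_k}t\leq1+p .
\]
For $g\leq t$ and $d>0$ we have $(g+1/d)/(t+1/d)\leq\max(1,1/d)(1+g)/(1+t)$. Therefore
\begin{equation}\label{prior}
\int_0^t\frac{g+1/d}{t+1/d}\,\pi(g)\rd g\leq2\max(1,1/d)\,t\pi(t).
\end{equation}
With $d=d_k$, the fraction in \eqref{prior} is $e^{-u_k}\geq e^{-2u_k}$. So for either choice of $J$,
\begin{equation}\label{expmom}
\pa{e^{D-2u_k}1(g\in J)}\leq Cp^2Ke^\Gamma .
\end{equation}

\noindent
[The posterior] Use \eqref{Gamma} on $\{\Gamma>2x/3\}$, and Markov's inequality with \eqref{expmom} on its complement. This gives
\[
P(g\in J,\ D-2u_k>x)\leq Cp^2Ke^{-x/3}.
\]
For $k$ larger than an absolute constant,
\[
D-2u_k\geq k\log\cosh(u_k/4)-2u_k\geq ck\min(u_k,u_k^2)-1 .
\]
Consequently
\begin{equation}\label{tail}
P(V>1/p+x)\leq Cp^2K\exp\{-ck\min(x,x^2)\}\qquad(x>0).
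\end{equation}
Integrating \eqref{tail} gives $E[V^2e^{6V}]\leq Cp^2K$, which is the assertion when $d_k<1$.

If $d_k\geq1$, then $K=1$. Choose $x_0=C'(\log p/k)^{1/2}$ with $C'$ so large that the right side of \eqref{tail} is at most $\exp\{-ck\min(x,x^2)/2\}$ for $x\geq x_0$. This is possible with $x_0\leq1$, because $k/\log p$ is large. Integration now gives $E[V^2e^{6V}]\leq C(x_0^2+1/k)\leq C\log p/k$. \qed

\section{Proof of Lemma \ref{lem:sphere}}\label{app:sphere}
[Part 1] We may assume that the Gaussian expectation is finite. Given $\theta$, the expectation is then a constant multiple of $\exp(-\sum c_i\theta_i^2)$ for some real $c_i$. For a fixed direction of $\theta$, this is convex in $\|\theta\|^2$. Under $\mathcal N_p(0,sI_p)$ the direction is uniform and independent of $\|\theta\|^2$, whose mean is $ps$. Jensen's inequality gives the claim.

\medskip\noindent
[Part 2] In this proof put $\rho_i=\kappa_i(g)/\kappa_i(t)$, $\xi_i=\kappa_i(t)z_i^2$ and $u_i=|\log\rho_i|$, for $i\leq n$. Under $\theta\sim\mathcal N_p(0,sI_p)$ the $\xi_i$ are independent, and
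\[
\xi_i\sim a_i\chi_1^2,\qquad a_i=\frac{1+sd_i}{1+td_i}.
\]
If $t=s$, all $a_i$ equal $1$. If $s\leq t\leq g$, both $a_i$ and $\rho_i$ are at most $1$ and nondecreasing in $i$.

Let $\sigma$ be known. In both cases $a_i(\rho_i-1)\geq\rho_i-1$. By Part 1,
\begin{equation}\label{hell}
E\Bigl\{\frac{L(g)}{L(t)}\Bigr\}^{1/2}\leq\prod_i\rho_i^{1/4}\Bigl(\frac{1+\rho_i}2\Bigr)^{-1/2}=\prod_i\cosh(u_i/2)^{-1/2}\leq e^{-D_t(g)} .
\end{equation}
The last step uses $\cosh(u/2)\geq\cosh(u/4)^2$. Markov's inequality gives \eqref{cond}.

Let $\sigma$ be unknown. Define $G>0$ by $G^{(n+2)/2}=e^x\prod_i\rho_i^{1/2}$, and put $b_i=\rho_i/G-1$. The event in \eqref{cond} is $\{\sum_ib_i\xi_i<0\}$.

There is $a>0$ such that $(a_i-a)b_i\geq0$ for all $i$. If $t=s$, or if all $b_i$ are negative, take $a=1$. Otherwise take $a=a_j$, where $j$ is the first index with $b_j\geq0$. By Part 1, the probability of the event is at most
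\begin{align*}
E\exp\Bigl(-\frac1{4a}\sum_ib_i\xi_i\Bigr)
&\leq\prod_{i=1}^n\Bigl(1+\frac{a_ib_i}{2a}\Bigr)^{-1/2}
\leq\prod_{i=1}^n\Bigl(\frac{1+\rho_i/G}2\Bigr)^{-1/2}\\
&=e^{x/2}G^{-1/2}\prod_{i=1}^n\cosh\Bigl(\frac12\log\frac{\rho_i}G\Bigr)^{-1/2}.
\end{align*}
The $n-p$ indices $i>p$ have $\rho_i=1$. Two of their factors, multiplied by $G^{-1/2}$, give at most $2$. Pair $N$ of the others with the indices $i\leq N$. Since $\log\cosh$ is even and convex,
\[
\cosh\Bigl(\frac12\log\frac{\rho_i}G\Bigr)\cosh\Bigl(\frac12\log G\Bigr)\geq\cosh(u_i/4)^2 .
\]
All remaining factors are at most $1$, and \eqref{cond} follows. \qed

\section{Proof of Lemma \ref{lem:limit} and Proposition \ref{prop:cond}}\label{app:limit}
Here constants may depend on $p$. Let $\hat\sigma=1$ if $\sigma$ is known, and let $\hat\sigma$ be as in Appendix \ref{app:adm} otherwise. Put $B=d_1/d_p$, $K=\max(1,1/d_p)$ and
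\[
\hat\theta_i=\frac{z_i}{\sqrt{d_i}},\qquad v_i=\frac1{g+1/d_i},\qquad q=\hat\sigma^{-2}\sum_{i=1}^pv_i\hat\theta_i^2 .
\]
The posterior density is proportional to $\pi(g)\psi(q)\prod_{i\leq p}v_i^{1/2}$, where
\[
\psi(q)=e^{-q/2}\quad(\sigma\text{ known}),\qquad\psi(q)=\Bigl(1+\frac q{n+2}\Bigr)^{-(n+2)/2}\quad(\sigma\text{ unknown}).
\]
The second function decreases to the first as $n$ increases. Hence, uniformly in $n$,
\begin{equation}\label{psi}
\psi(1)\geq e^{-1/2},\qquad(1+q)^{p/2+3}\psi(q)\leq C .
\end{equation}
For unknown $\sigma$ we have $\eta=\hat\sigma^{-2}/\{1+q/(n+2)\}$, so $\eta\leq\hat\sigma^{-2}$ in both cases.

As $n\to\infty$, $d_i/n\to1$ and $\hat\sigma\to1$ in probability. The variables $n/d_p$, $B$, $K$ and $\hat\sigma$ have bounded moments of each fixed order for large $n$. Dominated convergence is applied below along almost surely convergent subsequences or versions.

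\medskip\noindent
[Part 1 of Lemma \ref{lem:limit}] Let $\sqrt n\beta_n\to\mu$, so that $\sqrt n\hat\beta_\LS$ converges in law to $Y\sim\mathcal N_p(\mu,I_p)$. The unnormalized posterior density of $h=ng$ converges to
\[
h^{-1/2}(1+h)^{-p/2}\exp[-\|Y\|^2/\{2(1+h)\}],
\]
and is dominated by $Ch^{-1/2}(1+h)^{-p/2}$. So $\sqrt n\hat\beta$ converges in law to $\hat\mu(Y)$, the generalized Bayes estimator under the flat prior on $\sqrt h$. Since $\|\hat\beta\|\leq\|\hat\beta_\LS\|$, the losses $n\|\hat\beta-\beta_n\|^2$ are uniformly integrable. Thus $nE\Delta(X,\beta_n)\to p-E\|\hat\mu-\mu\|^2$.

In terms of $\kappa=1/(1+h)$, the limiting prior is $\kappa^{-3/2}(1-\kappa)^{-1/2}$. Let $M(b,c,x)$ denote the confluent hypergeometric function. Lemma 2.1 of \cite{MM24}, with $a=-1/2$ and $b=1/2$, gives
\[
p-E\|\hat\mu-\mu\|^2=2E\bigl[E(\kappa\mid Y)F(\|Y\|^2/2)\bigr],
\]
where
\[
F=\frac{p-3}2+(p+1)m_{p/2+1}-\frac{p-1}2m_{p/2},\qquad m_c(x)=\frac{M(-1/2,c,x)}{M(1/2,c,x)} .
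\]
We show $F>0$ by the sign distinction and series truncation used in that paper.

The numerator of $m_c$ is nondecreasing in $c$, and its denominator is positive and nonincreasing in $c$. So if $m_{p/2}\geq0$, then $m_{p/2+1}\geq m_{p/2}$ and $F\geq(p-3)/2$.

Now suppose $m_{p/2}<0$. For $c=p/2+1\geq4$ and $x\geq0$, with $(c)_i$ the rising factorial,
\begin{align*}
5M(-\tfrac12,c,cx)+M(\tfrac12,c,cx)&=6+\sum_{i\geq1}(i-3)\frac{(1/2)_{i-1}\,c^i}{(c)_i\,i!}x^i\\
&\geq6-2x-\frac{x^2}4+\frac{x^4}{42}+\frac{x^5}{60}.
\end{align*}
This is positive, because the arithmetic--geometric mean inequality gives $x^4/42+21/32\geq x^2/4$ and $x^5/60+4\geq2x$. Hence $m_{p/2+1}>-1/5$, and $F>(3p-17)/10>0$.

\medskip\noindent
[Part 2 of Lemma \ref{lem:limit}] Formula \eqref{sure} reads
\begin{equation}\label{sure2}
\hat\Delta=\sum_{i=1}^pd_i^{-2}\bigl\{2\pa{v_i}-\hat\theta_i^2\pa{v_i}^2-2\hat\theta_i^2\Cov(v_i,\eta v_i)\bigr\}.
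\end{equation}
Put $\tau=\|\hat\theta\|^2/\hat\sigma^2$. Then $v_p\leq v_i\leq Bv_p$ and $\tau v_p\leq q\leq B\tau v_p$.

We first prove uniform integrability of $n^2r^2\hat\Delta$. Let $g_0=B\tau+1/d_p$, so that $q\leq1$ for $g\geq g_0$. Restricting to $[g_0,2g_0]$ shows that
\[
\int_0^\infty\pi(g)\psi(q)\prod_iv_i^{1/2}\rd g\geq c\,g_0^{1-p/2}\pi(g_0).
\]
For all $g$ we have $g_0v_p\leq B(1+q)$. By \eqref{psi} and \eqref{prior},
\[
\int_0^{g_0}q^2\pi(g)\psi(q)\prod_iv_i^{1/2}\rd g
\leq\frac{CB^{p+1}}{g_0^{p/2+1}}\int_0^{g_0}\Bigl(g+\frac1{d_p}\Bigr)\pi(g)\rd g
\leq CKB^{p+1}g_0^{1-p/2}\pi(g_0).
\]
Thus $\pa{q^2}\leq CKB^{p+1}$. Using $v_i\leq Bq/\tau$ and $\eta\leq\hat\sigma^{-2}$ in \eqref{sure2}, we get
\begin{equation}\label{UI}
|\hat\Delta|\leq CKB^{p+2}d_p^{-2}\hat\sigma^2(1+\hat\sigma^2)\|\hat\theta\|^{-2}.
\end{equation}
Given $X$, the vector $\hat\theta$ is independent of $\hat\sigma$, and its density is at most $B^{p/2}$ times that of $\mathcal N_p(\theta,I_p/d_p)$. For $p\geq3$ and $Y\sim\mathcal N_p(\mu,I_p)$ we have $E\|Y\|^{-5/2}\leq C\|\mu\|^{-5/2}$, as is seen by splitting at $\|Y\|=\|\mu\|/2$. Hence $n^2r^2\hat\Delta$ is bounded in $L^{5/4}$.

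Next we find the limit. Since $nr^2\to\infty$, we have $\|\hat\theta\|/r\to1$ in probability. Put $g=r^2h$ and $\alpha_n=r^2/(1+r^2)$. The posterior density of $h$ is proportional to
\[
f_n(h)=\frac{h^{-1/2}}{1-\alpha_n+\alpha_nh}\,\psi(q)\prod_i(r^2v_i)^{1/2}.
\]
For each $h>0$ we have $r^2v_i\to1/h$, $q\to1/h$ and $\eta\to1$. Eventually $r^2v_i\leq Cq$ for all $h$.

For $h\geq1$, $(1+q^2)f_n(h)\leq Ch^{-(p+1)/2}$. For $h\leq1$, consider the factor $(1-\alpha_n+\alpha_nh)^{-1}=(1+r^2)/(1+g)$. It is at most $2$ if $r\leq1$, and at most $2Kr^2v_p\leq Cq$ if $r\geq1$. So \eqref{psi} gives $(1+q^2)f_n(h)\leq Ch^{-1/2}$.

By dominated convergence, with $\omega=1/h$ distributed as in \eqref{Phi},
\[
r^2\pa{v_i}\to E\omega,\qquad r^4\Cov(v_i,\eta v_i)\to\Var\omega .
\]
Hence $n^2r^2\hat\Delta\to\Phi(\alpha)$ in probability, and therefore in mean.

\medskip\noindent
[Proposition \ref{prop:cond}] Fix $X$, take $\theta=(0,\dots,0,r)^\top$ and let $r\to\infty$. Now $B$ and $K$ are constants, and \eqref{UI} shows that $r^2\hat\Delta$ is bounded in $L^{5/4}$. The dominated convergence argument above applies with $\alpha=1$, that is, with $\omega\sim\chi^2_{p+1}$. Since $\hat\theta_i^2/r^2\to1(i=p)$, formula \eqref{sure2} gives
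\[
r^2\Delta(X,\beta)\to(p+1)\Bigl\{2\sum_{i=1}^pd_i^{-2}-(p+5)d_p^{-2}\Bigr\}.
\]
The limit is negative under the stated condition, so $\hat\beta$ is conditionally worse than $\hat\beta_\LS$ for large $r$.

For the Gaussian design with $p/n\to\gamma\in(0,1)$, we have $d_p/n\to(1-\sqrt\gamma)^2$ \citep{Sil85}. The Marchenko--Pastur law has second inverse moment $(1-\gamma)^{-3}$. Hence, in probability,
\[
\frac1p\sum_{i=1}^p\Bigl(\frac{d_p}{d_i}\Bigr)^2\to\frac{1-\sqrt\gamma}{(1+\sqrt\gamma)^3}.
\]
The limit is decreasing in $\gamma$ and is less than $0.495$ at $\gamma=1/30$. \qed

\noindent\emph{Note on method.} The passage from likelihood ratio bounds to posterior moments in Appendix \ref{app:post} follows the general scheme of I.~A.~Ibragimov and R.~Z.~Has'minskii, \emph{Statistical Estimation: Asymptotic Theory} (Springer, 1981), Chapter I.

\end{document}
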